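# Lower Bounds on the Curvature Error of Noise-Tolerant Quadratic Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kannan and Wild fit a quadratic to noisy values by minimizing the Frobenius norm of its Hessian subject to a tolerance $\epsilon$ at each sample point. Accuracy on a trust region depends instead on the spectral norm, and passing between the two norms costs a factor $\sqrt n$. Can well-chosen points remove this factor? Let the function be a quadratic whose Hessian has spectral norm at most $\gamma$, observed with errors at most $\epsilon$ in a ball of radius $\Delta$. On every set of polynomially many points that determines quadratics with a polynomially bounded poisedness constant, we show that the worst-case spectral error of the model Hessian is at least of order $\min\{\sqrt n\gamma,\,n\epsilon/\Delta^2\}/\log^2 n$. The finite-difference stencil matches this bound up to the logarithm. On that stencil, the tolerance can multiply the curvature by order $\sqrt n$ even when the values are exact. A determining set can have error $O(\gamma)$ at all noise levels, but only if its poisedness constant is $\exp(\Omega(n/\log n))$.

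## 1 Introduction and Motivation

Model-based derivative-free methods replace the objective by a quadratic $q(x)=q(0)+g^Tx+\frac12x^THx$, fitted to values $f_1,\dots,f_m$ at points $\mathcal X=\{x_1,\dots,x_m\}$ of the ball $\|x\|\le\Delta$ in $\mathbb R^n$. For values with errors of known size, Kannan and Wild [9] proposed the model $q_\epsilon$ that solves

$$\min_q\left\{\tfrac12\|H\|_F^2:\ |q(x_i)-f_i|\le\epsilon,\ i=1,\dots,m\right\}.\tag{1}$$

Its Hessian $H_\epsilon$ is the point of least norm in a polyhedron and is therefore unique.

We study (1) in its most favorable setting. The underlying function $f_s$ is a quadratic with Hessian $A$, and the data are *admissible*, meaning that $|f_i-f_s(x_i)|\le\epsilon$ for all $i$. Then $f_s$ is feasible, so $\langle H_\epsilon,A-H_\epsilon\rangle\ge0$ and

$$\|H_\epsilon\|_F^2+\|H_\epsilon-A\|_F^2\le\|A\|_F^2.\tag{2}$$

Accuracy on the ball, however, is governed by the spectral norm. Comparing the points $x$ and $-x$ gives

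$$\max_{\|x\|\le\Delta}\|\nabla q_\epsilon(x)-\nabla f_s(x)\|\ge\Delta\|H_\epsilon-A\|_2.\tag{3}$$

We therefore consider the worst-case curvature error

$$\mathcal E(\mathcal X,\gamma,\epsilon)=\sup\{\|H_\epsilon-A\|_2:\ \|A\|_2\le\gamma,\ f\text{ admissible}\}.$$

Inequality (2) gives $\mathcal E\le\sqrt n\gamma$. By comparison, the zero matrix has error at most $\gamma$, and minimizing $\|H\|_2$ in (1) would give error at most $2\gamma$. One might expect the factor $\sqrt n$ to occur only for badly placed points.

Our main result is that good geometry forces it. Suppose that $\mathcal X$ determines quadratics and that both $m$ and the poisedness constant of $\mathcal X$ are polynomial in $n$. We prove that

$$\mathcal E(\mathcal X,\gamma,\epsilon)=\Omega\left(\frac{1}{\log^2n}\min\left\{\sqrt n\gamma,\ \frac{n\epsilon}{\Delta^2}\right\}\right).\tag{4}$$

For example, take $\epsilon=\gamma\Delta^2/\sqrt n$. A linear model built from central differences has gradient error at most $2\gamma\Delta$ throughout the ball. On every set covered by (4), the worst-case gradient error of $q_\epsilon$ is larger by a factor of order at least $\sqrt n/\log^2n$.

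This limits how far the bounds in [9] can be improved. For quadratic $f_s$ and a well-conditioned simplex in $\mathcal X$, [9, Theorem 2.2] and (2) bound the gradient error by order $n\gamma\Delta+\sqrt n\epsilon/\Delta$. The finite-difference stencil lowers the first coefficient to $\sqrt n$ (Section 5). By the example, no set covered by (4) lowers it below order $\sqrt n/\log^2n$ while keeping the second coefficient. Similarly, [9, Proposition 3.2] shows that $\|H_\epsilon\|_F$ decreases with $\epsilon$, whereas we show that $\|H_\epsilon\|_2$ can increase by a factor of order $\sqrt n$.

Upper bounds for minimum-norm interpolation models are given in [5, 6], and bounds for quadratic interpolation of noisy values in [3]. A bound on the model Hessian also enters the error constants used in complexity analyses such as [4]. We know of no earlier lower bound for (1) that applies to arbitrary sample sets. Our use of random signs follows the work of Gordon and Lewis [8] on unconditional bases of matrix spaces and is related to estimates for Schur multipliers [7]. Those results concern coordinate projections of a basis. Here we need orthogonal projections onto spans of nonorthogonal matrices, and for these the conclusion fails without a conditioning assumption.

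Section 2 relates (1) to interpolation on subsets of $\mathcal X$. Section 3 proves (4), together with bounds for underdetermined sets and weighted objectives. Section 4 treats exact function values, Section 5 gives upper bounds, and Section 6 collects the conclusions.

## 2 Preliminaries

Throughout, $n\ge2$, $\gamma,\epsilon>0$, and $\mathcal X$ affinely spans $\mathbb R^n$. The letters $c,C$ denote positive absolute constants, and symmetric matrices carry the Frobenius inner product. Define

$$\mathcal D=\Big\{\lambda\in\mathbb R^m:\sum_i\lambda_i=0,\ \sum_i\lambda_ix_i=0\Big\},\qquad T\lambda=\frac12\sum_i\lambda_ix_ix_i^T\quad(\lambda\in\mathcal D).$$

Every quadratic $p$ with Hessian $G$ satisfies

$$\sum_i\lambda_ip(x_i)=\langle T\lambda,G\rangle,\qquad\lambda\in\mathcal D.\tag{5}$$

For an index set $S$, let $V_S$ be the image under $T$ of the vectors in $\mathcal D$ supported on $S$, and let $P_S$ be the orthogonal projector onto $V_S$. The space $\mathcal D^\perp$ consists of the value vectors of affine functions. Hence, by (5), some quadratic with Hessian $G$ agrees with $f_s$ on $S$ exactly when $G-A\perp V_S$. The least such Hessian is $P_SA$, and we write $q_S$ for a corresponding interpolant.

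Let $P$ be the projector for the whole sample and let $r$ be its rank, which we assume is positive. The set $\mathcal X$ is *determining* if $r=n(n+1)/2$. We measure its geometry by the smallest $\Lambda$ such that

$$\Delta^2\|PG\|_F\le\Lambda\max_i|p(x_i)|\tag{6}$$

for every quadratic $p$ with Hessian $G$. Taking $p=\frac12x^TGx$ with $G=PG$ shows that $\Lambda\ge2$.

This constant is controlled by the usual one. Suppose that the Lagrange polynomials of $\mathcal X$, in the interpolation, regression, or minimum Frobenius norm sense [6], are bounded by $\Lambda_0$ on the ball. Second differences along diameters then give $\Lambda\le4m\sqrt n\Lambda_0$.

The following certificate will identify solutions of (1), exactly or approximately.

**Lemma 2.1.** *If $q$ is feasible for (1) and has Hessian $T\lambda$ with $\lambda\in\mathcal D$, then*

$$\|H_\epsilon-T\lambda\|_F^2\le\sum_i\Big(\epsilon|\lambda_i|-\lambda_i\big(f_i-q(x_i)\big)\Big).$$

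*Proof.* By (5), $\langle T\lambda,T\lambda-H_\epsilon\rangle=\sum_i\lambda_i(q(x_i)-q_\epsilon(x_i))$. This is at most the stated right-hand side because $q_\epsilon$ is feasible. Optimality of $H_\epsilon$ gives $\langle H_\epsilon,H_\epsilon-T\lambda\rangle\le0$. Add the two inequalities. □

**Proposition 2.2.** *If $|q_S-f_s|\le\epsilon$ on $\mathcal X$, then there are admissible data for which $H_\epsilon=P_SA$.*

*Proof.* Write $P_SA=T\lambda$ with $\lambda$ supported on $S$, and set $f_i=f_s(x_i)+\epsilon\operatorname{sign}\lambda_i$, where $\operatorname{sign}0=0$. Then $q_S$ is feasible, and every term in the bound of Lemma 2.1 vanishes. □

Thus noise within the tolerance can make the model interpolate on a subset and ignore the other points.

We use three standard estimates. The first follows from the Hanson–Wright inequality and the second from a net of the unit sphere [13]. The third is in [12, Theorem 4.1.1].

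- **(F1)** Let $u,v$ be independent and uniform on $\{\pm1\}^n$. For fixed matrices $X_1,\dots,X_m$, we have $\mathbb E(u^TX_jv)^2=\|X_j\|_F^2$ and $\mathbb E\max_j|u^TX_jv|\le C\log m\,\max_j\|X_j\|_F$.
- **(F2)** Let $\xi$ be a random vector with $\mathbb Ee^{\theta^T\xi}\le e^{b^2\|\theta\|^2/2}$ for all $\theta$. If $F$ maps vectors linearly to symmetric $n\times n$ matrices and $\|Fz\|_F\le\|z\|$ for all $z$, then $\mathbb E\|F\xi\|_2\le Cb\sqrt n$.
- **(F3)** For symmetric $X_i$ and independent uniform signs $\sigma_i$, we have $\mathbb E\|\sum_i\sigma_iX_i\|_2\le\sqrt{2\log(2n)}\,\|\sum_iX_i^2\|_2^{1/2}$.

We also use an averaging principle. If $Y,Z\ge0$ have finite positive means and $Y=0$ whenever $Z=0$, then some outcome has $Z>0$ and $Y/Z\ge\mathbb EY/\mathbb EZ$.

## 3 Lower Bounds: Arbitrary Sample Sets

By rescaling, we take $\Delta=1$ in the proofs of this section. Let $S_0$ index $n+1$ sample points that span a simplex of largest volume. Their barycentric coordinate functions $\ell_j$ satisfy $|\ell_j|\le1$ on $\mathcal X$. Put

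$$\phi_i=\frac12\Big(x_ix_i^T-\sum_{j\in S_0}\ell_j(x_i)\,x_jx_j^T\Big).$$

For $S\supset S_0$ we have $V_S=\operatorname{span}\{\phi_i:i\in S\}$. By (5), a quadratic with Hessian $G$ that vanishes on $S_0$ takes the value $\langle\phi_j,G\rangle$ at $x_j$. In particular,

$$f_s(x_j)-q_S(x_j)=\langle\phi_j-P_S\phi_j,A\rangle.\tag{7}$$

The next lemma, whose proof is in the appendix, finds many points whose inclusion in a random subset has a substantial and predictable effect on the projector.

**Lemma 3.1.** *Let $\Delta=1$ and $r\ge6n\log n$. There are index sets $S(\sigma)\supset S_0$, $\sigma\in\{\pm1\}^d$, with projectors $P_\sigma$, a set $\mathcal I\subset\{1,\dots,d\}$ with $|\mathcal I|\ge cr/\log\Lambda$, and symmetric matrices $U_i$, $i\in\mathcal I$, of unit Frobenius norm, such that:*

1. *$\|\phi_j-P_\sigma\phi_j\|_F\le3$ for all $j$ and $\sigma$;*
2. *for uniform $\sigma$, $\mathbb E[\sigma_iP_\sigma U_i]=\mu_iU_i$ with $\mu_i\ge2^{-9}$;*
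3. *$\sum_{i\in\mathcal I}\langle U_i,X\rangle^2\le2^{18}\|X\|_F^2$ for all symmetric $X$, or equivalently, $\|\sum_ia_iU_i\|_F\le2^9\|a\|$ for all $a$.*

We now correlate the true Hessian with the random subset. The matrix $A$ will have a small spectral norm because of its random signs, and the projection will cancel those signs.

**Theorem 3.2.** *For every affinely spanning set $\mathcal X$ in the ball with $r\ge1$, the following hold.*

1. *For all $\gamma,\epsilon>0$,*
$$\mathcal E(\mathcal X,\gamma,\epsilon)\ge\frac{c\,r}{n^2\log m\,\log\Lambda}\min\left\{\sqrt n\gamma,\ \frac{n\epsilon}{\Delta^2}\right\}.$$
2. *If $\epsilon\ge3\sqrt n\gamma\Delta^2$, then, regardless of $m$,*
$$\mathcal E(\mathcal X,\gamma,\epsilon)\ge c\gamma\sqrt{\frac{r}{n\log n\,\log\Lambda}}.$$

*Proof.* Zero data are admissible for $f_s=\frac12\min\{\gamma,\epsilon\}\|x\|^2$, so $\mathcal E\ge\min\{\gamma,\epsilon\}$. This proves both claims when $r<6n\log n$. Otherwise we apply Lemma 3.1. All sums below are over $\mathcal I$.

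*1.* Let $u,v$ be as in (F1) and independent of $\sigma$. Set

$$b_i=u^TU_iv,\qquad A=\sum_i\sigma_ib_iU_i,\qquad f_s=\tfrac12x^TAx.$$

Averaging first over $\sigma$ gives

$$\mathbb E\,u^T(P_\sigma A-A)v=\sum_i\mu_i\mathbb Eb_i^2\ge2^{-9}|\mathcal I|.$$

Since $\|u\|\|v\|=n$, the variable $Y=\|P_\sigma A-A\|_2$ has mean at least $c|\mathcal I|/n$.

Conditionally on $u,v$, we can apply (F2) by part 3 of the lemma. Together with (F1), this gives

$$\mathbb E\|A\|_2\le C\sqrt n\,\mathbb E\max_i|b_i|\le C\sqrt n\log m.$$

By (7), the residual $y_j=f_s(x_j)-q_{S(\sigma)}(x_j)$ equals $u^TX_jv$, where

$$X_j=\sum_i\sigma_i\langle\phi_j-P_\sigma\phi_j,U_i\rangle U_i.$$

This matrix depends only on $\sigma$, and parts 1 and 3 of the lemma give $\|X_j\|_F\le C$. Hence $\mathbb E\|y\|_\infty\le C\log m$ by (F1).

Let $Z=\|A\|_2/\gamma+\|y\|_\infty/\epsilon$. By averaging, some outcome satisfies

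$$\frac YZ\ge\frac{c|\mathcal I|}{n\log m}\min\left\{\frac\gamma{\sqrt n},\epsilon\right\}.$$

After $f_s$ is divided by $Z$, its Hessian has norm at most $\gamma$ and its residuals are at most $\epsilon$. Proposition 2.2 now gives $\mathcal E\ge Y/Z$.

*2.* Choose $w_i>0$ to maximize $\sum_i\log w_i$ subject to $\sum_iw_iU_i^2\preceq I$. The maximum is attained and Slater's condition holds. The KKT conditions therefore provide $\Theta\succeq0$ with

$$\operatorname{tr}(\Theta U_i^2)=1/w_i,\qquad\operatorname{tr}\Theta=\sum_iw_i\operatorname{tr}(\Theta U_i^2)=|\mathcal I|.$$

Let $u\sim N(0,\Theta)$ and $v\sim N(0,I)$ be independent, and put $b_i=u^TU_iv$. Then $\mathbb Eb_i^2=1/w_i$ and $\mathbb Eb_i^4\le9/w_i^2$, so Hölder's inequality gives $\sqrt{w_i}\,\mathbb E|b_i|\ge1/3$. Also, $\mathbb E\|u\|\|v\|\le\sqrt{n|\mathcal I|}$. By averaging, we can fix unit vectors $u,v$ for which

$$\sum_i\sqrt{w_i}\,|u^TU_iv|\ge\tfrac13\sqrt{|\mathcal I|/n}.$$

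Now let $A=\sum_i\sigma_i\sqrt{w_i}\operatorname{sign}(u^TU_iv)\,U_i$. By (F3) and part 2 of the lemma,

$$\mathbb E\|A\|_2\le\sqrt{2\log(2n)},\qquad\mathbb E\,u^T(P_\sigma A-A)v\ge c\sqrt{|\mathcal I|/n}.$$

Some $\sigma$ thus has $A\ne0$ and $\|P_\sigma A-A\|_2\ge c\sqrt{|\mathcal I|/(n\log n)}\,\|A\|_2$. Scale $A$ so that $\|A\|_2=\gamma$. The residuals (7) are at most $3\|A\|_F\le\epsilon$, and Proposition 2.2 applies. □

The first part, with $r=n(n+1)/2$, is (4). The second part survives any moderate reweighting of the objective, even one tailored to the sample set.

**Corollary 3.3.** *Replace $\|H\|_F$ in (1) by an inner-product norm $|H|$ that may depend on $\mathcal X$ but not on the data, and suppose that $\|H\|_F\le|H|\le K\|H\|_F$. If $\epsilon\ge3K\sqrt n\gamma\Delta^2$, then the bound in Theorem 3.2(2) holds with $K\Lambda$ in place of $\Lambda$.*

*Proof.* Write $|H|^2=\langle H,\mathcal QH\rangle$. Use the new inner product throughout, and replace $T$ and $\phi_i$ by $\mathcal Q^{-1}T$ and $\mathcal Q^{-1}\phi_i$. Identity (5) is preserved, and with it Lemma 2.1, Proposition 2.2, and (7).

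The proof of Lemma 3.1 uses two further facts. One is the bound $|\mathcal Q^{-1}(x_ix_i^T)|\le1$, which holds because $\mathcal Q\succeq I$. The other is (6), which holds for the new norm and projector with constant $K\Lambda$. Finally, the proof of Theorem 3.2(2) does not depend on how the $U_i$ are normalized, and its residuals are now at most $3|A|\le\epsilon$. □

## 4 Lower Bounds: Exact Function Values

The errors constructed in Proposition 2.2 use the full tolerance. For some natural sample sets no errors are needed.

### 4.1 The finite-difference stencil

Consider the determining set

$$\mathcal X_{\rm FD}=h\{0,\ \pm e_i,\ e_i+e_j\ (i<j)\},\qquad h=\Delta/\sqrt2.$$

With exact values of a quadratic, interpolation on this set returns $A$.

**Proposition 4.1.** *Let $\nu\ge3$ be a power of $3$ and let $n\ge2\nu^2$. There is a quadratic with Hessian $A\neq0$ whose exact values on $\mathcal X_{\rm FD}$ give, for some $\epsilon>0$,*

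$$\|H_\epsilon\|_2=\frac{\nu(\nu-1)}{3(2\nu+1)}\,\|A\|_2.$$

*Proof.* Take $h=\epsilon=1$. Choose $\nu/3$ directions in the affine plane over the field with $\nu$ elements. Let $\Gamma$ be the adjacency matrix of the graph that joins two points when their line has a chosen direction.

Each direction contributes $\nu\Pi-I$ to $\Gamma$, where $\Pi$ averages along the lines of that direction. These projectors are mutually orthogonal on $\mathbf1^\perp$. Hence $\Gamma$ has eigenvalue $\nu(\nu-1)/3$ on $\mathbf1$, and eigenvalues $2\nu/3$ and $-\nu/3$ on $\mathbf1^\perp$. Set

$$A=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes(3\Gamma-\mathbf1\mathbf1^T+I),\qquad H=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes\Gamma,$$

padded with zeros to order $n$. Then $\|A\|_2=2(2\nu+1)$ and $\|H\|_2=2\nu(\nu-1)/3$.

Give the point $e_i+e_j$ the multiplier $2H_{ij}$, and give all other points the multiplier zero. Since $H$ has zero diagonal and zero row sums, this vector $\lambda$ belongs to $\mathcal D$ and $T\lambda=H$.

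Let $f_s=\frac12x^TAx$ and $q=\frac12x^THx$. The residual $f_s-q$ vanishes at $0$ and $\pm e_i$. At $e_i+e_j$ it equals $(A-H)_{ij}$, which lies in $\{0,\pm1\}$ and equals $\operatorname{sign}H_{ij}$ whenever $H_{ij}\ne0$. Lemma 2.1 gives $H_\epsilon=H$. □

With the largest permissible $\nu$, this ratio has order $\sqrt n$, which is the most that (2) allows.

### 4.2 Clustered singular values

The same effect occurs whenever $m$ has order $n^2$ and almost all singular values of $T$ are comparable. This hypothesis has a direct meaning in [9]: when the bound-constrained formulation [9, (27)] is defined, the nonzero eigenvalues of its matrix are the inverse squares of these singular values.

**Theorem 4.2.** *Suppose that $m-k\ge1$ singular values of $T$ lie in $[s,\kappa s]$, where $s>0$. There are a quadratic with $\|A\|_2\le\gamma$ and a tolerance $\epsilon>0$ such that exact function values give*

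$$\|H_\epsilon-A\|_2\ge\left(\frac{c\,(m-k)}{\kappa\,(n\log m)^{3/2}}-C\sqrt{\frac kn}\right)\gamma.$$

*Proof.* Let $\mathcal W\subset\mathcal D$ be spanned by the corresponding right singular vectors. Note that $k\ge n+1$. Let $R$ equal $T$ on $\mathcal W$ and zero on $\mathcal W^\perp\subset\mathbb R^m$, and let $L$ be the adjoint of the pseudoinverse of $R$. Then $Q=RL^*=LR^*$ is the orthogonal projector onto $T\mathcal W$. With $\alpha=1/(\kappa s^2)$, both $L$ and $\alpha R$ have norm at most $1/s$.

For $y\in\mathcal W$ and $\lambda\in\mathcal D$ we have $\langle T\lambda,Ly\rangle=\lambda^Ty$. Thus some quadratic with Hessian $Ly$ takes the values $y$ on $\mathcal X$.

*A matrix with large spectral norm.* Let $B=\frac12(uv^T+vu^T)$ with $u,v$ as in (F1). Since $\mathbb E\,u^T(QB)v=\mathbb E\|QB\|_F^2=m-k$, we have $\mathbb E\|QB\|_2\ge(m-k)/n$. By (F1), the variable $Z=\|R^*B\|_\infty+\|L^*B\|_\infty/\alpha$ has mean at most $C\kappa s\log m$. By averaging, we can fix $G=QB/Z$ with

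$$\|G\|_2\ge\frac{c(m-k)}{\kappa sn\log m}.$$

The vectors $\bar y=R^*G$ and $\bar\lambda=L^*G$ lie in $\mathcal W$ and satisfy

$$L\bar y=R\bar\lambda=G,\qquad\|\bar y\|_\infty+\|\bar\lambda\|_\infty/\alpha\le1.$$

*Rounding the residuals.* We use a continuous form of the walk of Lovett and Meka [11]. Start at $z(0)=0$, put $y=\bar y+z$, and freeze coordinate $i$ once $|y_i|=1$. Let $z$ move as a standard Brownian motion in the directions of $\mathcal W$ that fix the frozen coordinates. This subspace changes at most $m$ times, and $y$ stays in $[-1,1]^m$.

The dimension of the subspace is at least the number of unfrozen coordinates minus $k$, and hence at least $\sum_i(1-y_i^2)-k$. By Itô's formula, $\varphi(t)=\mathbb E\sum_i(1-y_i(t)^2)$ satisfies $\varphi'\le k-\varphi$ almost everywhere. Thus $\varphi(\log m)\le k+1$.

Each $\theta^Tz(t)$ is a continuous martingale with quadratic variation at most $t\|\theta\|^2$, so (F2) applies at time $\log m$ with $b^2=\log m$. By Markov's inequality, some outcome has

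$$\sum_i(1-y_i^2)\le8k,\qquad\|Lz\|_2+\|\alpha Rz\|_2\le\gamma_0:=\frac{C\sqrt{n\log m}}s.$$

*The data.* Set $\epsilon=1$, $\lambda=\alpha z-\bar\lambda$, and

$$A=T\lambda+Ly=\alpha Rz+Lz.$$

Then $\|A\|_2\le\gamma_0$. Let the data be the exact values of $f_s=\frac12x^TAx$. Subtracting from $f_s$ the quadratic with Hessian $Ly$ and values $y$ gives a feasible $q$ with Hessian $T\lambda$ and residuals $y$.

We have $\lambda_i=\alpha(y_i-\eta_i)$, where $\eta=\bar y+\bar\lambda/\alpha\in[-1,1]^m$. For either sign of $\lambda_i$, it follows that $|\lambda_i|-\lambda_iy_i\le\alpha(1-y_i^2)$. Lemma 2.1 therefore gives $\|H_\epsilon-T\lambda\|_F\le\sqrt{8k}/s$. Since $A-T\lambda=G+Lz$,

$$\|H_\epsilon-A\|_2\ge\|G\|_2-\gamma_0-\sqrt{8k}/s.$$

Multiplying the function and the tolerance by $\gamma/\gamma_0$, and using $k>n$, completes the proof. □

For example, take $m=\lfloor cn^2\rfloor$ independent uniform points on the unit sphere, with $c$ small. With high probability, the matrix $[(x_i^Tx_j)^2]$ is within $1/4$ of its mean in spectral norm [1]. The mean acts as $(1-1/n)I$ on $\mathcal D$. Theorem 4.2 thus applies with $k=n+1$ and $\kappa=2$, and it gives an error of order at least $\sqrt n\gamma/\log^{3/2}n$ without noise.

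## 5 Sharpness

We first show that both parts of Theorem 3.2 are attained up to logarithmic factors.

**Proposition 5.1.** *The following sets have $\Lambda\le8n$.*

1. *On $\mathcal X_{\rm FD}$ we have $\mathcal E\le\min\{\sqrt n\gamma,16n\epsilon/\Delta^2\}$. For $\|A\|_2\le\gamma$ and admissible data, the gradient error on the ball is at most $\sqrt n(\gamma\Delta+3\epsilon/\Delta)$.*
2. *For $1\le k\le n/2$, the set consisting of $0$, all $he_i$, and all $h(e_i+e_j)$ with $i\le k<j$ has $r=k(n-k)$ and $\mathcal E\le(1+2\sqrt{r/n})\gamma$.*

*Proof.* In both cases $P$ retains a set of Hessian entries. Each retained entry is $h^{-2}$ times a combination of sample values whose absolute coefficients sum to $4$. This gives $\Lambda\le8n$.

On $\mathcal X_{\rm FD}$, apply (6) to $q_\epsilon-f_s$, whose sample values are at most $2\epsilon$ in magnitude. Together with (2), this bounds $\mathcal E$. Central differences bound the gradient error at the origin by $2\sqrt n\epsilon/h\le3\sqrt n\epsilon/\Delta$, and the gradient claim follows.

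For the second set, $PA$ consists of a $k\times(n-k)$ block of $A$ and its transpose. It is a feasible Hessian, so $\|H_\epsilon\|_F\le\|PA\|_F\le\sqrt{2k}\gamma\le2\sqrt{r/n}\,\gamma$. □

It remains to ask whether $\Lambda$ is needed in the lower bounds. For this we use a converse to Proposition 2.2. It is a version of the convex-hull property of weighted least squares due to Ben-Tal and Teboulle [2].

**Lemma 5.2.** *For admissible data, $H_\epsilon$ lies in the convex hull of the matrices $P_SA$, $S\subset\{1,\dots,m\}$.*

*Proof.* Write $y_i(q)=q(x_i)-f_s(x_i)$. The KKT conditions for (1) give $H_\epsilon=T\lambda$, with $f_i-q_\epsilon(x_i)=\epsilon\operatorname{sign}\lambda_i$ whenever $\lambda_i\ne0$. Admissibility implies $\lambda_iy_i(q_\epsilon)\le0$.

Let $F$ index the strict inequalities, let $S$ be the rest of the support of $\lambda$, and put $w_i=-\lambda_i/y_i(q_\epsilon)>0$ for $i\in F$. By (5), $q_\epsilon$ satisfies the optimality conditions of

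$$\min_q\Big\{\|H\|_F^2+\sum_{i\in F}w_iy_i(q)^2:\ y_i(q)=0,\ i\in S\Big\}.$$

Every problem of this form has a unique optimal Hessian $H(S,F)$, and $H(S,\emptyset)=P_SA$.

Fix $i\in F$, delete its term, and impose $y_i(q)=t$. The value $t=0$ is feasible. If no other value is, then $H(S,F)=H(S,F\setminus\{i\})$. Otherwise the optimal Hessian is affine in $t$, and the optimal value is a nonnegative convex quadratic with a minimizer $t_0$. Restoring the term $w_it^2$ puts the minimizer between $0$ and $t_0$. Hence $H(S,F)$ lies on the segment joining $H(S\cup\{i\},F\setminus\{i\})$ and $H(S,F\setminus\{i\})$. Induction on $|F|$ proves the claim. □

**Theorem 5.3.** *For every $n$ there is a determining set of $(n+1)(n+2)/2$ points in the ball with $\mathcal E\le4\gamma$ for all $\gamma$ and $\epsilon$. Every determining set with this property, of any size, has $\log\Lambda\ge cn/\log n$.*

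*Proof.* The second claim follows from Theorem 3.2(2).

For the first, sample the curve $x(t)=(t^3,t^9,\dots,t^{3^n})$ at $t=\delta,2\delta,\dots,m\delta$, where $m=(n+1)(n+2)/2$ and $\delta$ is small. On this curve the monomials of degree at most two become distinct powers of $t$. A square matrix of distinct powers of distinct positive numbers is nonsingular, by Descartes' rule of signs. The set is therefore determining.

Order the Hessian entries by their exponents $3^i+3^j$, which gives
$$(1,1),(1,2),(2,2),(1,3),(2,3),(3,3),\dots.$$
This is a symmetric version of the classical ordering of matrix units [10].

Fix $S$ and put $l=\max\{|S|-n-1,0\}$. The same nonsingularity shows that $V_S$ has dimension $l$ and that its members are determined by their first $l$ entries. At $\delta=1$, choose the basis of $V_S$ whose first $l$ entries form the coordinate vectors. Passing to general $\delta$ multiplies entry $(i,j)$ by $\delta^{3^i+3^j}$. After normalization, this basis converges as $\delta\to0$ to the first $l$ symmetric matrix units. Thus $P_S$ converges to the map that retains the first $l$ entries.

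Applied to $A$, that map gives a leading principal block plus a matrix $ae_j^T+e_ja^T$, where $a\perp e_j$ is part of a column of $A$. Each summand has spectral norm at most $\|A\|_2$. There are finitely many sets $S$, so for small enough $\delta$ we have $\|P_SA-A\|_2\le4\|A\|_2$ for all $S$ and $A$. Lemma 5.2 completes the proof. □

This set is not meant for computation. It shows that the dependence on geometry in Theorem 3.2 cannot be removed.

## 6 Concluding Remarks

We have determined, up to logarithmic factors, the least worst-case curvature error of (1) over determining sets of polynomial size and polynomial poisedness. The findings fall into three groups.

- **Noisy values.** The least error has order $\min\{\sqrt n\gamma,n\epsilon/\Delta^2\}$, up to a factor $\log^2n$. At large noise levels, polynomially conditioned reweighting of the objective still leaves an error of order at least $\sqrt n\gamma/\log n$.
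- **Exact values.** The tolerance alone can inflate the curvature by order $\sqrt n$ on the finite-difference stencil. Up to logarithms, the same holds on sets of order $n^2$ points for which all but $O(n)$ singular values of $T$ are comparable.
- **Geometry.** A determining set can have curvature error $O(\gamma)$ at every noise level, but only if it is nearly exponentially ill-poised.

We have not shown that exact values suffice on every well-poised set, and the powers of the logarithms may not be optimal. The bounds are worst-case and their constants are small, so they do not predict the behavior of the model in the moderate dimensions tested in [9].

## A Appendix

### A.1 Proof of Lemma 3.1

*Proof.* Order the points greedily, so that $\phi_k$ is farthest from the span of $\phi_1,\dots,\phi_{k-1}$, and call this distance $\pi_k$. Then $\pi_1\ge\dots\ge\pi_r>0$.

*Bounds on the distances.* Let $U$ be a unit matrix in the range of $P$ that is orthogonal to $\phi_1,\dots,\phi_{r-1}$. The greedy rule gives $|\langle\phi_j,U\rangle|\le\pi_r$ for all $j$. These inner products are the sample values of a quadratic with Hessian $U$, so (6) yields $\pi_r\ge1/\Lambda$.

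Next let $r/2\le k\le r$. The hypothesis $r\ge6n\log n$ implies $k\ge3n\log n$ and $k\ge2(n+1)$. The product $\pi_1\cdots\pi_k$ equals the product of the singular values of the matrix with columns $\phi_1,\dots,\phi_k$. Since $\|\phi_i\|_F\le(n+2)/2$, each singular value is at most $\sqrt k(n+2)/2\le n^2$.

Every column is within $1/2$ of the span of the $n+1$ matrices $x_jx_j^T$, $j\in S_0$. The squares of the smallest $k-n-1$ singular values therefore sum to at most $k/4$, and their product is at most $1$ by the arithmetic–geometric mean inequality. Hence

$$\pi_k\le n^{2(n+1)/k}\le3.$$

At least $r/2$ of the distances thus lie in $[1/\Lambda,3]$. Dividing this interval dyadically, we find $d\ge cr/\log\Lambda$ consecutive indices $k+1,\dots,k+d$ with

$$\pi:=\pi_{k+1}\le3,\qquad\pi_{k+d}\ge\pi/2.$$

Define $S(\sigma)=S_0\cup\{1,\dots,k\}\cup\{k+i:\sigma_i=1\}$. Part 1 follows from the greedy rule.

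*Distances from a random subset.* For $J\subset\{1,\dots,d\}$, let $\pi\rho_i(J)$ be the distance from $\phi_{k+i}$ to the span of $\phi_1,\dots,\phi_k$ and the $\phi_{k+j}$ with $j\in J\setminus\{i\}$. Then $0<\rho_i(J)\le1$, and $\rho_i$ does not increase as $J$ grows.

Let $t_1,\dots,t_d$ be independent and uniform on $[0,1]$, and put $J_t=\{j:t_j<t\}$. The volume spanned by a family of vectors does not depend on their order, so almost surely

$$\prod_i\rho_i(J_{t_i})=\prod_i\frac{\pi_{k+i}}\pi\ge2^{-d}.$$

Consequently, $\omega(t)=\sum_i\mathbb E\log\rho_i(J_t)$ satisfies $\int_0^1\omega(t)\,dt\ge-d\log2$. Since $\omega$ is nonpositive and nonincreasing, $\omega(1/2)\ge-2d\log2$. At least $d/2$ indices therefore have $\mathbb E\log\rho_i(J_{1/2})\ge-4\log2$. Let $\mathcal I$ be the set of these indices. Jensen's inequality gives $\mathbb E\rho_i(J_{1/2})^2\ge2^{-8}$ for $i\in\mathcal I$.

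*The matrices $U_i$.* Changing $\sigma_i$ from $-1$ to $1$ adds to $P_\sigma$ the projector onto $W_i$, the normalized residual of $\phi_{k+i}$ against the other selected matrices. The operator $M_i=\mathbb E[\sigma_iP_\sigma]$ is thus self-adjoint, with

$$\langle X,M_iX\rangle=\tfrac12\mathbb E\langle W_i,X\rangle^2.$$

Take $X$ to be the residual of $\phi_{k+i}/\pi$ against $\phi_1,\dots,\phi_k$. Then $\|X\|_F\le1$, and $\langle W_i,X\rangle$ has the distribution of $\rho_i(J_{1/2})$. For $i\in\mathcal I$, the largest eigenvalue $\mu_i$ of $M_i$ is therefore at least $2^{-9}$. A corresponding unit eigenvector $U_i$ satisfies part 2.

Finally, Bessel's inequality for the orthonormal variables $\sigma_i$ gives, for every symmetric $X$,

$$\sum_{i\in\mathcal I}\mu_i^2\langle U_i,X\rangle^2\le\sum_i\|M_iX\|_F^2\le\mathbb E\|P_\sigma X\|_F^2\le\|X\|_F^2.$$

This proves part 3. □
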